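# The CMI of Accurate Meta Learners: Memorization and Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

In conventional learning, a finite class of log-cardinality $d$ can be learned at the minimax rate with conditional mutual information (CMI) at most $d$. We show that meta learning behaves differently. Given $n$ samples from each of $T$ tasks, we ask how much CMI the output of a meta learner must have in order to reach excess risk $\epsilon$ on a new task. For representation classes of log-cardinality $d$, and in an explicit range of $\epsilon$, the answer is

$$\frac{d}{\epsilon^2}\min\Big\{1,\frac dT\Big\}^2$$

up to a factor $\log^2 n$, and up to a constant factor when $T\lesssim d/\log n$. In the latter regime, every learner that attains the rate $\sqrt{d/(nT)}$ has CMI of order $nT$, the largest order possible. This can be exponential in $d$, and it occurs even when a single classifier is optimal for all tasks. We also show that the full-sample evaluated CMI (e-CMI) of such a learner is of order $dT$ when $n\ge2d$, although its task-level e-CMI can be as small as $d/T$.

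## 1 Introduction

A meta learner observes data from several tasks and summarizes them in a meta hypothesis $U$. A base learner then combines $U$ with data from a new task. In representation learning, predictors have the form $f\circ h$, where $h\in\mathcal H$ is shared and $f\in\mathcal F$ is specific to the task. With $n$ samples from each of $T$ tasks, one hopes for the *product rate*

$$\sqrt{\frac{\mathcal C(\mathcal H)}{nT}+\frac{\mathcal C(\mathcal F)}{n}},$$

where $\mathcal C(\cdot)$ measures complexity.

Hellström and Durisi [1] proposed to explain this rate through the CMI framework [2, 3]. Their explanation requires the information used at the environment level to be of order $\mathcal C(\mathcal H)$. This is automatic when $U$ is one representation. However, their framework allows $U$ to be any object, such as a prior, an ensemble, or stored examples. We ask the converse question: *how much information about its training data does an accurate meta hypothesis have to contain?*

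**Rates for meta learning.** Task environments were introduced in [4]. For a representation that is frozen before a random task is drawn, the bound in [5] has a term of order $T^{-1/2}$ that does not decay with $n$. The product rate was obtained in [6] under a task-diversity assumption. Without diversity, meta learning can be reduced to multitask learning by passing the entire training set to the base learner [7]. The information-theoretic analyses in [1, 3, 8, 9] bound the generalization gap in terms of information measures. They do not determine how small these measures can be for an accurate learner.

**Lower bounds on information.** Accuracy forces mutual information between the output and the sample in several prediction and estimation problems [10, 11, 12]. Such results do not imply lower bounds on the CMI, which is a smaller quantity. For stochastic convex optimization in high dimension, CMI of order $1/\epsilon^2$ is necessary [13]. Related results hold for tracing [14] and for loss differences [15]. For a conventional learner that outputs a member of a finite class, both the mutual information and the CMI are at most the log-cardinality of the class. We show that this ceiling does not apply to meta learning.

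The closest work on multiple tasks is [16], which separates models of differentially private personalization. It exploits the fact that a published summary must serve many possible future tasks, an idea that we also use. Its results concern task-level privacy, with a focus on few samples per task, and do not determine the CMI.

**Contributions.** Let $d=\log|\mathcal H|$. In Section 3.1, we prove a lower bound on the CMI of every accurate meta learner (Theorem 1). It shows that, for $T\lesssim d/\log n$, handing over the whole training set is optimal up to a constant factor among learners with the product rate. In Section 3.2, we prove a corresponding bound for the full-sample e-CMI (Theorem 2). In Section 4.1, we show that the task-level e-CMI nevertheless recovers the product rate. Finally, in Section 4.2, we construct a learner that matches Theorem 1 up to logarithmic factors, and in wide ranges up to constants (Theorem 3 and Corollary 2). At the product rate, the necessary information first grows linearly in $T$ and then decays as $T^{-2}$.

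## 2 Problem Setup and Notation

Let $\mathcal H$ and $\mathcal F$ be finite, with $d=\log|\mathcal H|$ and $d_F=\log|\mathcal F|$. All logarithms are natural. The hypothesis space is $\mathcal W=\{f\circ h: f\in\mathcal F,h\in\mathcal H\}$, and the loss is $\ell:\mathcal W\times\mathcal Z\to[0,1]$. A task $\tau$ specifies a distribution on $\mathcal Z$, with population loss $L_\tau$. An environment is a distribution over tasks. We call it *aligned* if one hypothesis minimizes $L_\tau$ for all of its tasks.

A *learner* consists of two possibly randomized maps. The meta learner maps $n$ samples from each of $T$ independent tasks to a meta hypothesis $U$, whose form is unrestricted. The base learner maps $U$ and $n$ samples from a new task $\tau$ to $W\in\mathcal W$, using fresh randomness. In particular, it may change the representation. The excess risk is

$$\mathcal E=\mathbb E[L_\tau(W)]-L^*,\qquad L^*=\min_{h\in\mathcal H}\mathbb E_\tau\min_{f\in\mathcal F}L_\tau(f\circ h).$$

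We use the meta-supersample of [1, 3], writing $T$ for the number of tasks denoted by $\hat n$ in [1]. Draw $2T$ independent tasks indexed by $(i,k)\in[T]\times\{0,1\}$. From task $(i,k)$, draw independent samples $Z^{i,k}_{j,l}$ for $(j,l)\in[n]\times\{0,1\}$. Independent fair bits $\hat S_i$ select the observed tasks $(i,\hat S_i)$, and independent fair bits $S^{i,k}_j$ select the training sample in each pair. The meta learner receives the training samples of the observed tasks.

Let $W^{i,k}$ be the output of the base learner on task $(i,k)$, and let $\lambda^{i,k}_{j,l}=\ell(W^{i,k},Z^{i,k}_{j,l})$. We denote the full collections by $Z,\hat S,S,\mathbf W$, and $\lambda$. The CMI of the meta learner is $I(U;\hat S,S\mid Z)$, and the full-sample e-CMI is $I(\lambda;\hat S,S\mid Z)$. For any output $Y$, we also define the samplewise CMI

$$I_{\rm sw}(Y)=\sum_{i=1}^T\sum_{j=1}^n I\big(Y;S^{i,\hat S_i}_j\mid Z,\hat S\big)\le I(Y;\hat S,S\mid Z).\tag{1}$$

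The inequality follows from the chain rule and the independence of the bits. Finally, let

$$\epsilon_0=\sqrt{\frac{d}{nT}+\frac{1+d_F}{n}}.$$

This is the product rate, up to a constant factor, whenever $|\mathcal F|\ge2$ or $T\le d$. The symbols $c$ and $C$ denote positive absolute constants.

## 3 Lower Bounds for Accurate Meta Learners

Our lower bounds hold for a simple binary classification problem, which we call the *coordinate problem*. The instances are $x\in\{0,1\}^M$, the class $\mathcal H$ consists of the $M$ coordinate functions, $\mathcal F$ contains only the identity, and $\ell$ is the zero-one loss. Thus, $d=\log M$ and $d_F=0$. All proofs are given in Appendix A.

### 3.1 The CMI of the Meta Hypothesis

**Theorem 1 (Memorization).** *Consider the coordinate problem with $n\ge2$ and $d\ge36\log n$. Let*

$$q=\min\Big\{1,\frac{d}{36\,T\log n}\Big\},\qquad 0<\epsilon\le2^{-8}q\min\Big\{1,\sqrt{d/n}\Big\}.$$

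*If a learner has $\mathcal E\le\epsilon$ in every aligned environment, then in some aligned environment*

$$I(U;\hat S,S\mid Z)\ge I_{\rm sw}(U)\ge2^{-18}\,\frac{q^2d}{\epsilon^2}.$$

A learner that ignores the observed tasks has zero CMI and excess risk $O(\min\{1,\sqrt{d/n}\})$. When $q=1$, Theorem 1 applies as soon as a learner improves on this baseline by a sufficiently large constant factor.

The mechanism is as follows. Every hypothesis has a hidden quality, but is useful only on a random $1/n$ fraction of the tasks. One hypothesis is useful on all tasks, but $T$ tasks are too few to identify it. Hence, $U$ must help the base learner locate many different hypotheses of high quality. These hypotheses tend to look better on the meta-training samples than they are. Averaging over them removes most of the noise and retains this bias, which exposes individual samples. We quantify the bias through a fingerprinting identity in the spirit of [17, 18].

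### 3.2 The Evaluated CMI

The losses can be much less informative than $U$, so Theorem 1 does not bound the e-CMI. However, the $T$ unobserved tasks in the meta-supersample already reveal enough about $U$.

**Theorem 2 (Outputs and losses).** *Under the assumptions of Theorem 1, suppose that $q=1$. Then, in some aligned environment,*

$$I(\mathbf W;\hat S,S\mid Z)\ge2^{-18}\frac{d^2}{\epsilon^2(d+n)}.$$

*If $n\ge2d$, then in the same environment*

$$I(\lambda;\hat S,S\mid Z)\ge2^{-19}\frac{d^2}{\epsilon^2n}.$$

Setting $\epsilon=A\sqrt{d/(nT)}$ in Theorems 1 and 2 gives the following result.

**Corollary 1.** *Let $n\ge2$, $A\ge1$, and $2^{16}A^2\max\{1,d/n\}\le T\le d/(36\log n)$. Suppose that a learner for the coordinate problem has $\mathcal E\le A\sqrt{d/(nT)}$ in every aligned environment. Then, with suprema over aligned environments,*

$$\sup I_{\rm sw}(U)\ge2^{-18}A^{-2}\,nT,$$

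*and, if $n\ge2d$,*

$$\sup I(\lambda;\hat S,S\mid Z)\ge2^{-19}A^{-2}\,dT.$$

Both orders are the largest possible. Every learner satisfies $I_{\rm sw}(U)\le nT\log2$, and the e-CMI is at most $H(\mathbf W)\le2dT$. Since each term of $I_{\rm sw}(U)$ is at most $\log 2$, the meta hypothesis reveals a constant amount of information about each of a constant fraction of the membership bits. For a large constant $T$, we may take $n=\lfloor M^{1/(36T)}\rfloor$. The CMI is then at least polynomial in $|\mathcal H|$.

Corollary 1 also limits expressions of the form $\sqrt{I/(nT)}$, which appear in [1, Cor. 2] and, pointwise, in [1, Thm. 5]. For a learner with the product rate, this expression is of constant order in the worst case when $I$ is the CMI of $U$. When $I$ is the full-sample e-CMI, it is of order $\sqrt{d/n}$, the rate without transfer.

**Remark 1.** A frozen representation has CMI at most $d$. By Theorem 1, its worst-case excess risk exceeds $2^{-10}q\min\{1,\sqrt{d/n}\}$. This is in line with the form of the bound in [5], but it conflicts with the guarantee stated in [1, Cor. 8]. The proofs of [1, Cor. 2 and Thm. 5] treat the $nT$ pairs $(\hat S_i,S^i_j)$ as independent, although pairs with the same $i$ share $\hat S_i$. We do not use that step.

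## 4 Tightness of the Bounds

For a data set $D=(z_1,\dots,z_n)$ from one task, let

$$\hat L_D(h)=\min_{f\in\mathcal F}\frac1n\sum_{j=1}^n\ell(f\circ h,z_j).$$

Whenever a base learner in this section selects $h$, it outputs $\hat f_h\circ h$, where $\hat f_h$ attains this minimum.

### 4.1 The Product Rate through Task-Level e-CMI

Consider the pooling reduction of [7]. Here, $U$ is the meta-training set $(D_1,\dots,D_T)$. Given $D_0$, the base learner minimizes $\sum_{i=0}^T\hat L_{D_i}(h)$, breaking ties by a fixed order.

**Proposition 1.** *In every environment, the pooling learner satisfies*

$$I\big(\lambda^{1,1-\hat S_1};S^{1,1-\hat S_1}\mid Z,\hat S_1\big)\le\frac d{T+1}+d_F,\qquad \mathcal E\le\sqrt{\frac{2d}{n(T+1)}+\frac{2d_F}n}.$$

Thus, the accuracy assumption of Corollary 1 can be met with $A=\sqrt2$. The task-level e-CMI of [1] captures the product rate for this learner because it does not condition on $U$. No charge is then incurred for the contents of the meta hypothesis.

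### 4.2 The Accuracy–Information Tradeoff

Theorem 1 weakens once $T$ exceeds roughly $d$. The next result shows that additional tasks do reduce the need to memorize. It holds in all environments, aligned or not.

**Theorem 3 (Learning with little information).** *Let $T\le nd$, let $K\ge2$ be an integer, and let $\gamma\in[\epsilon_0,1]$. For any finite $\mathcal H$ and $\mathcal F$, there is a learner such that, in every environment,*

$$\mathcal E\le C\Big(\epsilon_0+\sqrt{\frac{\log K}n}+\gamma\min\Big\{1,\frac d{T\log K}\Big\}\Big),$$

$$I(U;\hat S,S\mid Z)\le Kd+\frac{10d}{\gamma^2}.$$

*The term $10d/\gamma^2$ can be dropped if $\gamma=1$ or $\gamma>\sqrt{d/n}$.*

The meta learner outputs $K$ representations, together with priors built from a few stored tasks. Roughly speaking, two representations already handle all but a $d/T$ fraction of the new tasks. On the remaining tasks, the coarser accuracy $\gamma$ suffices, and it is reached by storing $d/(n\gamma^2)$ tasks. The choice of stored tasks can itself overfit, so we repeat the correction at geometrically coarser accuracies. The construction uses a clipped version of the best-of-two principle of [19], mistake-driven compression [20], and the PAC-Bayesian analysis of Gibbs posteriors [21].

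We now combine the bounds. For a given problem, consider the smallest worst-case value of $I(U;\hat S,S\mid Z)$ among learners with $\mathcal E\le\epsilon$ in every environment. Let $\mathcal I(\epsilon)$ be the supremum of this value over problems with $\log|\mathcal H|\le d$ and $\log|\mathcal F|\le d_F$.

**Corollary 2 (Information complexity).** *Let $n\ge2$, $d=\log M\ge36\log n$ for an integer $M$, $T\le nd$, and $C\epsilon_0\le\epsilon\le1$. Define*

$$p=\min\{1,d/T\},\qquad\epsilon_1=p\min\big\{1,\sqrt{d/n}\big\}.$$

1. *If $\epsilon\ge C\epsilon_1$, then $\mathcal I(\epsilon)\le2d$.*
2. *If $\epsilon\le c\,\epsilon_1/\log n$, then*
$$\frac c{\log^2n}\cdot\frac{p^2d}{\epsilon^2}\le\mathcal I(\epsilon)\le C\,\frac{p^2d}{\epsilon^2}.$$
3. *If $T\le d/(36\log n)$ and $\epsilon\le c\,\epsilon_1$, then $\mathcal I(\epsilon)=\Theta(d/\epsilon^2)$.*

The restriction $T\le nd$ is harmless. Case 1 covers all admissible $\epsilon$ once $T\ge d\sqrt n$, and further tasks can be discarded.

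As an example, let $n=\lceil d\rceil$, $d_F=O(1)$, and $\epsilon=C\epsilon_0$, with $T$ above a large constant. Up to logarithmic factors, $\mathcal I(\epsilon)$ is $dT$ for $T\le d$ and $d^4/T^2$ for $d\le T\ll d^{3/2}$. It is at most $2d$ for $T\ge d^{3/2}$.

**Remark 2.** A larger $K$ often removes the logarithmic gap. Fix $a\in(0,1]$, and let $c_a,C_a$ denote suitable constants depending only on $a$. Suppose that $C_a(\epsilon_0+\sqrt{\log(n)/n})\le\epsilon\le qn^{-a}$. For $K=\lceil n^a\rceil$, we have $\min\{1,d/(T\log K)\}\le36q/a$ and $K\le2q^2/\epsilon^2$. Theorem 3 with $\gamma=c_a\epsilon/q$ then gives $\mathcal I(\epsilon)\le C_aq^2d/\epsilon^2$, which matches Theorem 1 wherever both apply.

## 5 Conclusions

We determined, up to logarithmic factors and often up to constants, the CMI that a meta learner needs once an explicit accuracy threshold is crossed. For $T\lesssim d/\log n$, the product rate requires information proportional to the total number of samples, even for a finite class with a common optimal hypothesis. With sufficiently many tasks, two representations suffice.

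Our lower bounds concern base learners with outputs in $\mathcal W$. Whether arbitrary binary classifiers can avoid this memorization remains open. We also leave a logarithmic window between the first two cases of Corollary 2. Finally, the learner in Theorem 3 is not computationally efficient.

## References

[1] F. Hellström and G. Durisi. Evaluated CMI bounds for meta learning: Tightness and expressiveness. NeurIPS, 2022. arXiv:2210.06511.

[2] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[3] A. Rezazadeh, S. T. Jose, G. Durisi, and O. Simeone. Conditional mutual information-based generalization bound for meta learning. ISIT, 2021.

[4] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[5] A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.

[6] N. Tripuraneni, M. I. Jordan, and C. Jin. On the theory of transfer learning: The importance of task diversity. NeurIPS, 2020.

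[7] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. COLT, 2024.

[8] Q. Chen, C. Shui, and M. Marchand. Generalization bounds for meta-learning: An information-theoretic analysis. NeurIPS, 2021.

[9] W. Wen, T. Gong, Y. Dong, Z. Gao, and Y.-J. Liu. A unified information-theoretic framework for meta-learning generalization. arXiv:2501.15559.

[10] G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.

[11] V. Feldman, G. Kornowski, and X. Lyu. Trade-offs in data memorization via strong data processing inequalities. COLT, 2025.

[12] V. Feldman, X. Lyu, and K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.

[13] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization and memorization. ICML, 2024.

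[14] S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni, and D. M. Roy. On traceability in $\ell_p$ stochastic convex optimization. 2025.

[15] H. Yueksel. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206.

[16] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, and J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374.

[17] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[18] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[19] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. arXiv:2211.02703.

[20] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Machine Learning, 1995.

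[21] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[22] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## A Proofs

We collect auxiliary results in Section A.1, prove the lower bounds in Section A.2, and prove the upper bounds in Section A.3.

**Notation summary.** Let $\operatorname{clip}_s(x)=\max\{-s,\min\{x,s\}\}$. For a distribution $\pi$ on $\mathcal H$ and a scale $s>0$, define the free energy and the Gibbs posterior by

$$\Phi_s(\pi,D)=-\frac1{ns}\log\sum_h\pi(h)e^{-ns\hat L_D(h)},\qquad\pi^{D,s}(h)=\pi(h)\,e^{ns(\Phi_s(\pi,D)-\hat L_D(h))}.\tag{2}$$

For a set $J$ of task indices, let $\pi_{J,s}(h)\propto\exp(-ns\sum_{i\in J}\hat L_{D_i}(h))$. For $J=\emptyset$, this is the uniform distribution.

A centered random variable $X$ has *proxy* $v$ if $\mathbb Ee^{tX}\le e^{vt^2/2}$ for all real $t$. We use the following standard facts [22, Ch. 2]:

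- A centered variable in an interval of length $b$ has proxy $b^2/4$, and proxies add under independent sums.
- The expected maximum of $N$ variables with proxy $v$ is at most $\sqrt{2v\log N}$.
- If $X$ has proxy $v$, then $\mathbb Ee^{X^2/(4v)}\le\sqrt2$.

### A.1 Useful Lemmas

The first lemma is a standard way to pass from correlation to information; see, e.g., [15].

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_N$ be fair signs, each independent of $\Omega$, and let $g_1,\dots,g_N$ be bounded functions of $(Y,\Omega)$. Then*

$$\Big(\mathbb E\sum_k\sigma_kg_k\Big)^2\le2\,\mathbb E\Big[\sum_kg_k^2\Big]\sum_kI(Y;\sigma_k\mid\Omega).$$

*Proof.* Let $m_k=\mathbb E[\sigma_k\mid Y,\Omega]$. Then $\mathbb E[\sigma_kg_k]=\mathbb E[m_kg_k]$, and Pinsker's inequality gives $\mathbb E[m_k^2]\le2I(Y;\sigma_k\mid\Omega)$. The claim follows from the Cauchy–Schwarz inequality. ∎

In the next lemma, the bound depends on the clipping level and not on the range of the costs.

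**Lemma 2 (Clipped best of $K$).** *Let $\{c_\alpha\}_{\alpha\in\mathcal Q}$ be a finite family of bounded functions of a data set. Let $s>0$, $K\ge2$, and $m\ge0$. There is a randomized rule that selects $\alpha_1,\dots,\alpha_K$ from $D_1,\dots,D_m$ such that, whenever $D_1,\dots,D_m,D$ are i.i.d.,*

$$\mathbb E\operatorname{clip}_s\Big(\min_kc_{\alpha_k}(D)-c_\alpha(D)\Big)\le\frac{s\log|\mathcal Q|}{(m+1)\log K}\qquad\text{for every }\alpha\in\mathcal Q.$$

*Proof.* For a distribution $\mu$ on $\mathcal Q$ and a fixed $D$, let $\Delta(\mu,D,\alpha)$ be the expected clipped difference above when $\alpha_1,\dots,\alpha_K$ are i.i.d. from $\mu$. We claim that

$$\sum_\alpha\mu(\alpha)K^{\Delta(\mu,D,\alpha)/s}\le1.\tag{3}$$

By Jensen's inequality, the left-hand side is at most

$$\mathbb E\,K^{\operatorname{clip}_s(\min_{k\ge1}c_{\alpha_k}(D)-c_{\alpha_0}(D))/s},$$

where $\alpha_0,\dots,\alpha_K$ are i.i.d. from $\mu$. By exchangeability, we may average over which draw plays the role of $\alpha_0$. Let $\delta\ge0$ be the gap between the two smallest costs, and let $x=K^{\min\{\delta,s\}/s}\in[1,K]$. A draw with the smallest cost contributes $x$, and each of the other $K$ draws contributes at most $1/x$. Since $x+K/x\le K+1$ on $[1,K]$, (3) follows.

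Let $\mu_1$ be uniform, and set $\mu_{t+1}(\alpha)\propto\mu_t(\alpha)K^{\Delta(\mu_t,D_t,\alpha)/s}$ for $t\le m+1$, where $D_{m+1}=D$. By (3), each normalizing constant is at most one. Since $\mu_{m+2}(\alpha)\le1$,

$$\sum_{t=1}^{m+1}\Delta(\mu_t,D_t,\alpha)\le\frac{s\log|\mathcal Q|}{\log K}.$$

The rule draws $t$ uniformly from $[m+1]$ and samples $K$ times from $\mu_t$. Since $\mu_t$ depends only on $D_1,\dots,D_{t-1}$, the pairs $(\mu_t,D_t)$ and $(\mu_t,D)$ have the same law. Taking expectations completes the proof. ∎

**Lemma 3 (Storing few tasks).** *Fix $h^*\in\mathcal H$ and $s>0$, and let $k=d/(ns^2)$. Let $D_1,\dots,D_m,D$ be i.i.d. There is a set $J^*\subseteq[m]$ with $|J^*|\le k$, depending only on $h^*$, $D_1,\dots,D_m$, and independent randomness, such that*

$$\mathbb P\big(\Phi_s(\pi_{J^*,s},D)>\hat L_D(h^*)+s\big)\le\frac k{m+1}.$$

*Proof.* Set $D_{m+1}=D$ and start from $J=\emptyset$. For $t=1,\dots,m+1$, add $t$ to $J$ if $\Phi_s(\pi_{J,s},D_t)>\hat L_{D_t}(h^*)+s$. By (2), each addition multiplies $\pi_{J,s}(h^*)$ by more than $e^{ns^2}$. This probability starts at $e^{-d}$, so there are at most $k$ additions. Let $J^*$ be the set held just before a uniformly random step. The probability in the lemma equals the expected number of additions divided by $m+1$. ∎

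**Lemma 4 (Gibbs certificate).** *Fix $\pi$ and a task $\tau$, and let $D$ consist of $n$ samples from $\tau$. Let $G=\sum_h\pi^{D,s}(h)L_\tau(\hat f_h\circ h)$. If $ns^2\ge d_F$, then*

$$\mathbb E\big(G-\Phi_s(\pi,D)-2s\big)_+\le\frac1{ns}.$$

*Proof.* By Jensen's inequality and (2),

$$e^{ns(G-\Phi_s(\pi,D))}\le\sum_h\pi(h)\,e^{ns(L_\tau(\hat f_h\circ h)-\hat L_D(h))}.$$

Bound the term for $\hat f_h$ by the sum of the corresponding terms over all $f\in\mathcal F$. For a fixed $f\circ h$, the difference between the population and training losses has proxy $1/(4n)$. Hence, the right-hand side has expectation at most $e^{d_F+ns^2/8}\le e^{2ns^2}$. The result follows from $x_+\le e^x$. ∎

### A.2 Proofs for Section 3

**The random environment.** Identify $\mathcal H$ with $[M]$, and let

$$\gamma=4\epsilon/q\le2^{-6}\min\big\{1,\sqrt{d/n}\big\}.$$

Draw $h^*$ uniformly from $[M]$ and set $u_{h^*}=1$. For $h\ne h^*$, independently set $u_h=\min\{1,v_h\}$, where $v_h$ is exponential with rate $d/2$.

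The pair $(u,h^*)$ defines an environment as follows. A task has an activity bit $a\sim\mathrm{Bern}(q)$ and an independent mask $\xi\in\{0,1\}^M$. Here, $\xi_{h^*}=1$, and the other entries are independent $\mathrm{Bern}(1/n)$ variables. Let

$$\theta_h=\gamma\,a\,\xi_h\,u_h.$$

In a sample $z=(x,y)$ from this task, $y$ is a fair bit. The indicators $b_h(z)=1\{x_h=y\}$ are independent $\mathrm{Bern}(1/2+\theta_h)$ variables, independent of $y$. The population loss of $h$ is $1/2-\theta_h$. Thus, $h^*$ is optimal for every task, and the environment is aligned.

Below, probabilities include the draw of $(u,h^*)$. Index the observed tasks by $i=1,\dots,T$, with parameters $(a_i,\xi_i,\theta_i)$ and training samples $z_{ij}$. Index by $i=0$ an additional new task, *conditioned to be active*, and let $W$ be the output of the base learner on it.

**The tracing statistic.** Define vectors $\psi_i(z)\in\mathbb R^M$ by

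$$\psi_i(z)_h=\frac{\theta_{i,h}}{\gamma}\cdot\frac{b_h(z)-1/2-\theta_{i,h}}{1/4-\theta_{i,h}^2}.$$

Under task $i$, their coordinates are independent and centered. Each lies in an interval of length at most $5$, and so has proxy $8$. Let $V$ be the $nT\times M$ matrix with rows

$$V_{ij}=\psi_i\big(Z^{i,\hat S_i}_{j,0}\big)-\psi_i\big(Z^{i,\hat S_i}_{j,1}\big),$$

and let $\sigma_{ij}=1-2S^{i,\hat S_i}_j$. Finally, define

$$B=\{u_W<1,\ \xi_{0,W}=1\},\qquad w_h=\mathbb P(W=h,\,B\mid U,u,h^*).$$

The mask $\xi_0$ is independent of $U$ given the environment. Therefore,

$$w_{h^*}=0,\qquad0\le w_h\le1/n,\qquad\sum_hw_h\le1.\tag{4}$$

**Lemma 5 (Accuracy forces correlation).** *Under the assumptions of Theorem 1,*

$$\mathbb E\sum_{i=1}^T\sum_{j=1}^n\sigma_{ij}\langle w,V_{ij}\rangle\ge\frac d{8\gamma}.$$

*Proof.* We first show that $h^*$ is rarely found. Let $\mathbb P_0$ describe the same experiment without a special index, so that all coordinates are generated like those with $h\ne h^*$. Condition on the activity bits, and let $A=\sum_{i=1}^Ta_i$.

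Given $h^*=h$, the training data of tasks $0,\dots,T$ have their law under $\mathbb P_0$ conditioned on the following event: $u_h=1$, and $\xi_{i,h}=1$ for all $A+1$ active tasks. This event has probability $e^{-d/2}n^{-(A+1)}$. Hence,

$$\mathbb P(W=h^*\mid a_1,\dots,a_T)\le\frac1M\sum_he^{d/2}n^{A+1}\,\mathbb P_0(W=h\mid a_1,\dots,a_T)=e^{-d/2}n^{A+1}.$$

By Markov's inequality, $\mathbb P(A>8qT)\le1/8$. Our assumptions give $(8qT+1)\log n\le d/4$ and $d\ge24$. Consequently,

$$\mathbb P(W=h^*)\le1/8+e^{-d/4}\le1/4.$$

The excess risk, averaged over the environment, equals $q\gamma\,\mathbb E[1-u_W\xi_{0,W}]$. It is at most $\epsilon=q\gamma/4$. It follows that

$$\mathbb E\big[u_W\xi_{0,W}1\{W\ne h^*\}\big]\ge1/2.\tag{5}$$

Next, we integrate by parts. Fix $h$, and condition on a value $h^*\ne h$, on $(u_{h'})_{h'\ne h}$, and on all activity bits and masks. This leaves $u_h$ with its capped exponential law. Under this conditioning, let $\varphi(t)=\xi_{0,h}\,\mathbb P(W=h\mid u_h=t)$. The sample space is finite, so $\varphi$ is a polynomial. Differentiating the likelihood of the training data gives

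$$t\varphi'(t)=\gamma\,\mathbb E\Big[\xi_{0,h}1\{W=h\}\sum_{i=0}^T\sum_{j=1}^n\psi_i(z_{ij})_h\;\Big|\;u_h=t\Big].$$

For $t\in[0,1)$, we have $\mathbb P(u_h>t)=e^{-dt/2}$, and $u_h$ has density $(d/2)e^{-dt/2}$. Thus,

$$\frac d2\,\mathbb E[u_h\varphi(u_h)]=\frac d2\int_0^1(t\varphi(t))'e^{-dt/2}\,\mathrm dt=\mathbb E\big[1\{u_h<1\}\big(\varphi(u_h)+u_h\varphi'(u_h)\big)\big].$$

Summing over $h\ne h^*$, averaging, and using (5), we obtain

$$\frac d4\le\mathbb P(B)+\gamma\,\mathbb E\Big[1_B\sum_{i=0}^T\sum_{j=1}^n\psi_i(z_{ij})_W\Big].\tag{6}$$

The term with $i=0$ is at most the maximum of zero and $M-1$ variables with proxy $8n$. Its contribution to (6) is therefore at most $4\gamma\sqrt{nd}\le d/16$. Also, $\mathbb P(B)\le1\le d/16$.

Given $(U,u,h^*)$, the pair $(W,1_B)$ is independent of the observed tasks and their samples. Hence, (6) yields

$$\mathbb E\sum_{i=1}^T\sum_{j=1}^n\langle w,\psi_i(z_{ij})\rangle\ge\frac d{8\gamma}.$$

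Let $z'_{ij}$ be the test sample paired with $z_{ij}$. Given $\theta_i$, it is a fresh sample independent of $w$, so $\mathbb E\langle w,\psi_i(z'_{ij})\rangle=0$. The lemma follows because $\sigma_{ij}V_{ij}=\psi_i(z_{ij})-\psi_i(z'_{ij})$. ∎

**Lemma 6 (The correlation is spread out).** *We have $\mathbb E\|Vw\|_2^2\le128d$.*

*Proof.* The extreme points of the polytope (4) are the vectors $\mathbf 1_J/n$ with $J\subseteq[M]\setminus\{h^*\}$ and $|J|\le n$. There are at most $M^n$ of them. By convexity,

$$\|Vw\|_2^2\le\max_J\|V\mathbf 1_J/n\|_2^2.$$

Condition on the environment, $\hat S$, and the task parameters. For a fixed $J$, the coordinates of $V\mathbf 1_J/n$ are independent with proxy $16|J|/n^2\le16/n$. Only the $nA$ coordinates from active tasks can be nonzero. Therefore,

$$\mathbb E\exp\Big(\frac n{64}\|V\mathbf 1_J/n\|_2^2\Big)\le2^{nA/2}.$$

By Jensen's inequality and summation over $J$, the conditional expectation of the maximum is at most

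$$\frac{64}n\big(nd+nA\log\sqrt2\big)\le64(d+A).$$

Finally, $\mathbb E[A]=qT\le d$. ∎

**Proof of Theorem 1.** Let $\Omega$ consist of $Z$, $\hat S$, $(u,h^*)$, and the parameters of all $2T$ tasks. The signs $\sigma_{ij}$ are independent of $\Omega$, and $\langle w,V_{ij}\rangle$ is a function of $(U,\Omega)$. Lemmas 1, 5, and 6 give

$$\sum_{i,j}I(U;\sigma_{ij}\mid\Omega)\ge\frac{(d/(8\gamma))^2}{256d}=2^{-18}\frac{q^2d}{\epsilon^2}.$$

The conditional law of $(U,S)$ given $\Omega$ depends only on $(Z,\hat S)$. Hence, the left-hand side is the average of $I_{\rm sw}(U)$ over the random environment. Some environment attains at least this average, and (1) completes the proof. ∎

**Proof of Theorem 2.** Since $q=1$, all tasks are active. Let $W_i=W^{i,1-\hat S_i}$ be the output on the $i$th unobserved task, and let $Y=(W_1,\dots,W_T)$. Let $B_i$ be the analogue of $B$ for that task. With $\mathbf e_h$ denoting a standard basis vector, define

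$$\tilde w=\frac1T\sum_{i=1}^T1_{B_i}\mathbf e_{W_i}.$$

This is a function of $(Y,\Omega)$.

Condition on the environment, $\hat S$, $U$, and the parameters, supersamples, and membership bits of the observed tasks. Then $V$, $w$, and the signs $\sigma_{ij}$ are fixed, while the vectors $1_{B_i}\mathbf e_{W_i}$ are i.i.d. with mean $w$. Thus, Lemma 5 also holds with $\tilde w$ in place of $w$. The entries of $V$ are at most $5$ in absolute value, so

$$\mathbb E\|V\tilde w\|_2^2\le\mathbb E\|Vw\|_2^2+\frac1T\,\mathbb E\max_h\|V\mathbf e_h\|_2^2\le128d+25n.$$

We now apply Lemma 1 and average over environments as in the proof of Theorem 1. In some environment,

$$I(Y;\hat S,S\mid Z)\ge I_{\rm sw}(Y)\ge\frac{(d/(8\gamma))^2}{256(d+n)}=2^{-18}\frac{d^2}{\epsilon^2(d+n)}.\tag{7}$$

By independence of the bits, $I_{\rm sw}(Y)\le I(Y;S\mid Z,\hat S)$. Given $\hat S$, the vector $Y$ is a function of $\mathbf W$, so this is at most $I(\mathbf W;\hat S,S\mid Z)$. The first claim follows.

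Suppose now that $n\ge2d$. Two distinct hypotheses have the same loss on one sample with probability $1/2+2\theta_h\theta_{h'}\le0.51$. Consider the event that two distinct hypotheses have identical losses on all $2n$ samples of some unobserved task. It is determined by $(Z,\hat S)$ and has probability at most $TM^2(0.51)^{2n}$. Outside this event, $(\lambda,Z,\hat S)$ determines $Y$. Since $T\le d$ and $d\ge24$,

$$H(Y\mid\lambda,Z,\hat S)\le Td\cdot Te^{2d}(0.51)^{4d}\le d^3e^{-0.69d}\le1.$$

Consequently,

$$I(\lambda;\hat S,S\mid Z)\ge I(\lambda;S\mid Z,\hat S)\ge I(Y;S\mid Z,\hat S)-1\ge I_{\rm sw}(Y)-1.$$

Let $b=2^{-18}d^2/(\epsilon^2n)$. Our assumptions give $b\ge d/4\ge6$. By (7), $I_{\rm sw}(Y)\ge2b/3$, and $2b/3-1\ge b/2$. ∎

### A.3 Proofs for Section 4

In this section, $h^*$ attains the minimum that defines $L^*$, and $D$ is the training set of the new task. Note that $\mathbb E\hat L_D(h^*)\le L^*$.

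**Proof of Proposition 1.** Let $I_0$ be the e-CMI in the statement. Conditioning additionally on all of $\hat S$ cannot decrease it, by independence. Relabel the first unobserved task as $0$ and the observed tasks as $1,\dots,T$. The other unobserved tasks are independent of these and can be ignored.

The pairs $(Z^i,S^i)$, $i=0,\dots,T$, are i.i.d., and the selected representation $\hat h$ is a symmetric function of them. Hence,

$$(T+1)\,I(\hat h;S^0\mid Z^{0:T})=\sum_{i=0}^TI(\hat h;S^i\mid Z^{0:T})\le I(\hat h;S^{0:T}\mid Z^{0:T})\le d.$$

The choice of $f$ adds at most $d_F$, so $I_0\le d/(T+1)+d_F$. By the same symmetry,

$$\mathbb E\hat L_{D_0}(\hat h)=\frac1{T+1}\,\mathbb E\sum_{i=0}^T\hat L_{D_i}(\hat h)\le\mathbb E\hat L_{D_0}(h^*)\le L^*.$$

The task-level e-CMI bound [1, proofs of Thm. 1 and Cor. 1] states that the expected population loss on an unobserved task exceeds its expected training loss by at most $\sqrt{2I_0/n}$. This gives the bound on $\mathcal E$. ∎

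**Proof of Theorem 3.** Let $s_r=2^r\gamma$ and $k_r=d/(ns_r^2)$. Since $\gamma\ge\epsilon_0$, we have $k_r\le4^{-r}T$ and $ns_r^2\ge1+d_F$. Let $R\ge0$ be the smallest integer with $3s_R\ge1$.

*The learner.* Form the following disjoint groups of observed tasks:

- a pool of $m=\lfloor T/3\rfloor$ tasks;
- an initial batch of $m$ tasks;
- for each $0\le r<R$, a batch of $m_r=\lfloor2^{-r/2}T/12\rfloor$ tasks.

This is possible because $\sum_{r\ge0}2^{-r/2}<4$.

Apply Lemma 2 to the initial batch, with costs $c_h(D)=\hat L_D(h)$ and clipping level $3s_0$. This gives representations $h_1,\dots,h_K$. Set $\phi_0(D)=\min_k\hat L_D(h_k)$.

For $r=0,\dots,R-1$, let $\mathcal J_r$ be the family of subsets of the pool of size at most $k_r$. For $J\in\mathcal J_r$, define

$$c_{r,J}(D)=\min\big\{\phi_r(D),\ \Phi_{s_r}(\pi_{J,s_r},D)+2s_r\big\}.$$

Apply Lemma 2 to batch $r$ with these costs, two draws, and clipping level $3s_r$. This gives sets $J_{r,1}$ and $J_{r,2}$. Set

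$$\phi_{r+1}=\min\{c_{r,J_{r,1}},c_{r,J_{r,2}}\}\le\phi_r.$$

The meta hypothesis consists of $h_1,\dots,h_K$ and the $2R$ selected priors. The base learner assigns the score $\hat L_D(h_k)$ to $h_k$, and the score $\Phi_{s_r}(\pi,D)+2s_r$ to a prior $\pi$ from stage $r$. It chooses a candidate with the smallest score, which equals $\phi_R(D)$. If the candidate is a prior, it draws $h$ from $\pi^{D,s_r}$.

*Information.* The standard binomial estimate, $s_r\le1$, and $T\le nd$ give

$$\log|\mathcal J_r|\le k_r\log(eT/k_r)\le k_r\log(en^2)\le2nk_r.\tag{8}$$

Given $Z$, a prior $\pi_{J,s_r}$ is determined by $J$ and $(n+1)|J|$ membership bits. Counting the possible values of $U$ given $Z$, we get

$$I(U;\hat S,S\mid Z)\le Kd+2\sum_{r<R}k_r\big(2n+(n+1)\log2\big)\le Kd+\frac{10d}{\gamma^2}.$$

If $\gamma=1$, then $R=0$. If $\gamma>\sqrt{d/n}$, then $\mathcal J_r=\{\emptyset\}$ for every $r$. In both cases, only the term $Kd$ remains.

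*The expected score.* Define

$$g_r=\phi_r(D)-\hat L_D(h^*),\qquad\eta_r=\mathbb E\min\{g_r,3s_r\}.$$

By Lemma 2 and the trivial bound $\eta_0\le3\gamma$,

$$\eta_0\le9\gamma\min\Big\{1,\frac d{T\log K}\Big\}.\tag{9}$$

Fix $r<R$ and write $b=3s_r$. Apply Lemma 3 to the pool at scale $s_r$ to obtain $J^*\in\mathcal J_r$. Let $F$ be the event in that lemma, so that $\mathbb P(F)\le3k_r/T$. Let

$$\delta=\operatorname{clip}_b\big(\phi_{r+1}(D)-c_{r,J^*}(D)\big).$$

We claim that, pointwise,

$$\min\{g_{r+1},2b\}\le\min\{g_r,b\}+\delta+2b\,1_F.\tag{10}$$

Since $g_{r+1}\le g_r$, the left-hand side is always at most $\min\{g_r,b\}+b$. This proves (10) when $\delta=b$. It also proves (10) on $F$, because $\delta\ge-b$. In the remaining case,

$$\phi_{r+1}(D)-c_{r,J^*}(D)\le\delta\qquad\text{and}\qquad c_{r,J^*}(D)-\hat L_D(h^*)\le\min\{g_r,b\}.$$

Adding these two inequalities gives (10).

Batch $r$ and $D$ are independent of the pool, of $J^*$, and of all earlier selections. We may therefore condition on the latter and apply Lemma 2 to bound $\mathbb E[\delta]$. Since $2b=3s_{r+1}$, the first inequality in (8) and (10) yield

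$$\eta_{r+1}-\eta_r\le\frac{3s_r\log|\mathcal J_r|}{(m_r+1)\log2}+\frac{18s_rk_r}T\le70\cdot2^{r/2}\,\frac{s_rk_r}T\log\frac{eT}{k_r}.$$

Let $x=\sqrt{T/k_r}\ge2^r$. Then $s_rk_r/T=x^{-1}\sqrt{d/(nT)}$ and $\log(ex^2)\le8x^{1/4}$. Hence,

$$\eta_{r+1}-\eta_r\le560\cdot2^{-r/4}\epsilon_0.$$

Since $g_R\le\phi_0(D)\le1\le3s_R$, we have $\eta_R=\mathbb E[g_R]$. Summing over $r$ gives

$$\mathbb E\phi_R(D)-L^*\le\eta_R\le\eta_0+C\epsilon_0.\tag{11}$$

*From score to population loss.* The population loss of the chosen candidate exceeds its score by at most the largest positive such difference among all candidates. We use the sub-Gaussian maximal inequality for the $K|\mathcal F|$ hypotheses $f\circ h_k$, and Lemma 4 for the priors. This gives

$$\mathbb E L_\tau(W)-\mathbb E\phi_R(D)\le\sqrt{\frac{\log(1+K|\mathcal F|)}{2n}}+\sum_{r<R}\frac2{ns_r}\le C\Big(\epsilon_0+\sqrt{\frac{\log K}n}\Big),$$

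where we used $1/(n\gamma)\le\epsilon_0$. Combining this with (9) and (11) completes the proof. ∎

**Proof of Corollary 2.** The lower bounds follow from Theorem 1, because $q\ge p/(36\log n)$ in general and $q=1$ in case 3.

For the upper bounds, note that the proof of Theorem 3 uses $d$ and $d_F$ only as upper bounds on the log-cardinalities. With $K=2$, it gives $\mathcal E\le C_1(\epsilon_0+\gamma p)$ for an absolute constant $C_1\ge1$.

In case 1, choose $\gamma=\min\{1,\max\{\epsilon_0,2\sqrt{d/n}\}\}$. Either $\gamma=1$ or $\gamma>\sqrt{d/n}$, so the CMI is at most $2d$. Moreover, $\mathcal E\le2C_1(\epsilon_0+\epsilon_1)\le\epsilon$ for $C\ge4C_1$.

In cases 2 and 3, choose $\gamma=\epsilon/(2C_1p)$. This lies in $[\epsilon_0,1]$ when $C\ge2C_1$ and $c$ is sufficiently small. Then $\mathcal E\le\epsilon$, and the CMI is at most $12d/\gamma^2=48C_1^2p^2d/\epsilon^2$. ∎
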